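# Covert Capacity of MIMO AWGN Channels When the Null-Space Must Be Learned from Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with more antennas than the warden can communicate covertly at a positive rate through the null-space of the warden's channel, provided that it knows this channel. We determine the covert capacity of multiple-input multiple-output (MIMO) additive white Gaussian noise (AWGN) channels when the null-space must instead be learned from noisy echoes of the transmitted signal, and every probe counts against the covertness constraint. The legitimate channel is known, and the echo is free of clutter, with a gain bounded above and away from zero. For a time-invariant warden channel with singular values in a known range, the full null-space capacity is achievable, even if the warden modulates his reflection. For independent block fading with a Gaussian-dominated density and a constant echo gain, we find the maximal covert rate to first order whenever the coherence time $T$ is $o(n)$ and exceeds every power of $\log n$, where $n$ is the blocklength. In this range the covert capacity is positive if and only if $T$ is at least of order $\sqrt n\log n$. For $T=n^{\beta}$ with $0<\beta<1/2$, the number of covert nats is an explicit constant times $T\sqrt n$. No secret key is needed.

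## I. Introduction

Encryption hides the content of a wireless transmission but not its existence. In covert communication a transmitter, Alice, must reach a receiver, Bob, while a warden, Willie, remains unable to tell whether she is transmitting. Over AWGN channels this limits her to $\mathcal O(\sqrt n)$ nats in $n$ channel uses [2]–[4]. Positive rates become possible with additional resources, such as a jammer [5] or interference known to Alice [6].

Bendary, Abdelaziz and Koksal [1], building on [7], asked whether antennas alone can be such a resource, and they proposed two routes. If Alice has Willie's channel state information (CSI), she can transmit in his null-space. Without it, she can let the number of antennas tend to infinity at a fixed blocklength, provided that Willie is not aligned with Bob. Neither route is open to a finite array facing a warden who sends no pilots. When Alice knows only a norm bound on his channel, the square-root law holds [1], [8], [9].

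A silent warden does, however, reflect part of the signal that reaches him. Several designs use radar echoes to track him and steer the beam [10], [11]. In the formulation of [10], and in the overview [12], only the data is hidden and the sensing signal may be detected. Covert sensing from reflections is studied in [13] (see also [14]), as a second objective within the square-root regime. If Alice must hide all of her emissions, using the echo to beat the square-root law looks circular. She needs the null-space to transmit with appreciable power, and she needs to transmit to find the null-space.

We show that this circle can be broken, and we compute the exact cost. To our knowledge, this is the first capacity characterization for covert communication in which the warden's channel is itself learned covertly. Throughout, Alice has more antennas than Willie, Bob's channel is known, and clutter and self-interference have been removed from the echo. The contributions are the following.

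- For a time-invariant unknown channel with singular values in a known range, any echo with gain bounded above and away from zero gives the same covert capacity as perfect CSI. Two transmit antennas then suffice against a line-of-sight warden who is not aligned with Bob.
- For block fading with echo gain $\rho$, under the conditions of Section II, the maximal covert rate is determined by the ratio $\rho T/(\sqrt n\log n)$. It is the value of a water-filling problem with a constraint on how fast new beams are opened. The converse covers all adaptive strategies with unlimited key. The matching codes use no key, and they remain covert even if Willie knows the message.
- As consequences, we obtain the coherence time at which the covert capacity becomes positive, and an exact $T\sqrt n$ law below it.

Learning a null-space from energy measurements was proposed for cognitive radio by Noam and Goldsmith [15]. Our recursion for fading channels is a Robbins–Monro procedure. The logarithmic cumulative cost of such procedures is due to Lai and Robbins [16], and the geometric refinement resembles the Schalkwijk–Kailath scheme [17]. The converse uses the classical bound on information by received energy under feedback [18].

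*Organization:* Section II gives the model. Sections III and IV treat time-invariant and fading channels. Section V evaluates the capacity formula, and Section VI concludes. Proofs are in the appendices.

*Notations:* Logarithms are natural. We write $\mathbf A^\dagger$, $\mathbf A^+$, $\|\mathbf A\|$ and $\|\mathbf A\|_F$ for the conjugate transpose, pseudoinverse, operator norm and Frobenius norm. An isometry is a matrix with orthonormal columns. The Kullback–Leibler (KL) divergence is $\mathcal D$, and $[x]^+=\max(x,0)$. A quantity is *negligible* if it decays faster than every power of $1/n$.

## II. System Model

Alice, Bob and Willie have $N_a$, $N_b$ and $N_w$ antennas, with $d=N_a-N_w\ge1$. Alice also listens on $N_e\ge N_w$ antennas. At time $t$, Bob, Willie and Alice observe

$$
\mathbf Y_{b,t}=\mathbf H_b\mathbf X_t+\mathbf Z_{b,t},\qquad
\mathbf Y_{w,t}=\mathbf H\mathbf X_t+\mathbf Z_{w,t},\qquad
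\mathbf Y_{a,t}=\mathbf G\mathbf H\mathbf X_t+\mathbf Z_{a,t}. \tag{1}
$$

All noise entries are independent $\mathcal{CN}(0,1)$. The first two equations are the model of [1], and the third is the echo. The matrix $\mathbf H_b\neq\mathbf 0$ is fixed and known to everyone. Neither Alice nor Bob knows Willie's channel $\mathbf H$ or the $N_e\times N_w$ return channel $\mathbf G$. Willie knows both at all times, and we denote this side information by $S$.

In the *block-fading model*, the following two conditions hold.

**(A1)** The pair $(\mathbf H,\mathbf G)$ is constant on blocks of $T$ symbols and is i.i.d. across blocks, with a known law. The matrix $\mathbf H$ has a density bounded by $c_0\exp(-c_1\|\mathbf H\|_F^2)$ for some $c_0,c_1>0$. The matrix $\mathbf G$ may depend on $\mathbf H$ in any way.

**(A2)** The coherence time $T=T_n$ divides $n$, with $T/n\to0$ and $T/(\log n)^k\to\infty$ for every $k$.

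Condition (A1) includes nondegenerate Rayleigh and Rician fading. We say that the echo has gain $\rho$ if $\mathbf G^\dagger\mathbf G=\rho\mathbf I$. For a single-antenna warden, this fixes the strength of the return and leaves its direction and phase arbitrary.

**Definition 1.** An $(n,\epsilon,\delta)$-code of rate $R$ has a uniform message $M$ taking at least $e^{nR}$ values. The input $\mathbf X_t$ is a function of $M$, a key shared with Bob, Alice's private randomness and the past echoes. It always satisfies $\sum_t\|\mathbf X_t\|^2\le nP$. Bob's average error probability is at most $\epsilon$, and

$$
\mathbb E\,\mathcal D\big(\mathbb P_{\mathbf Y_w^n|S}\,\big\|\,\mathbb P_{\mathbf Z_w^n}\big)\le2\delta^2 . \tag{2}
$$

The supremum of the rates of such codes is $R(n,\epsilon,\delta)$.

Under the null hypothesis Alice emits nothing, so (2) applies to her probes as well as her data. By Pinsker's inequality, the sum of Willie's two error probabilities is at least $1-\delta$.

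**Definition 2.** $R_S(n,\epsilon,\delta)$ is the same supremum over codes that use no key and satisfy (2) conditionally on each value of the message.

Such codes have effective secrecy at level $2\delta^2$ [19], [1]. In particular, $I(M;\mathbf Y_w^n|S)\le2\delta^2$. By convexity, $R_S\le R$.

When $\mathbf H$ has full rank, let $\mathbf V$ be an isometry onto $\ker\mathbf H$. Let $\lambda=\lambda(\mathbf H)=(\lambda_1\ge\dots\ge\lambda_d)$ be the eigenvalues of $\mathbf V^\dagger\mathbf H_b^\dagger\mathbf H_b\mathbf V$. They lie in $[0,\bar\lambda]$, where $\bar\lambda=\|\mathbf H_b\|^2$. The *null-space capacity* is

$$
C_0(\mathbf H)=\max\Big\{\sum_j\log(1+\lambda_jp_j):\ p_j\ge0,\ \sum_jp_j\le P\Big\}.
$$

**Problem 1.** Can Alice achieve $C_0(\mathbf H)$ when $\mathbf H$ is fixed but unknown?

**Problem 2.** What is the maximal covert rate when $\mathbf H$ changes every $T$ symbols?

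## III. Covert Communication over an Unknown Time-Invariant Channel

In this section $\mathbf H$ is deterministic, as in [1]. Fix $0<\sigma_-\le\sigma_+$, and let $\mathcal H$ be the set of $N_w\times N_a$ matrices whose $N_w$ singular values lie in $[\sigma_-,\sigma_+]$. Willie may try to disrupt the sensing. At each symbol he chooses a return channel $\mathbf G_t$ from his observations so far, subject only to

$$
\rho\mathbf I\preceq\mathbf G_t^\dagger\mathbf G_t\preceq\rho'\mathbf I \tag{3}
$$

for known constants $0<\rho\le\rho'$.

**Theorem 1.** *For all $R,\gamma>0$ there is a sequence of keyless codes of rate $R$ and power $P$ with the following properties, uniformly over Willie's strategies satisfying (3).*

1. *The divergence $\mathcal D(\mathbb P_{\mathbf Y_w^n|M}\|\mathbb P_{\mathbf Z_w^n})$ tends to zero, uniformly over messages and over $\mathbf H\in\mathcal H$.*
2. *The error probability tends to zero, uniformly over $\mathbf H\in\mathcal H$ with $C_0(\mathbf H)\ge R+\gamma$.*

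*Conversely, no rate above $C_0(\mathbf H)$ is achievable with bounded divergence and vanishing error, even with a key and with $\mathbf H$ known.*

*Proof:* See Appendix B. Alice hides a polylogarithmic number of pulses at random times. In each round she tests finitely many candidate subspaces and keeps the one with the weakest echo. This halves the leakage amplitude, so she can double the pulse amplitude in the next round. ∎

**Remark 1.** The proof also applies to a warden with any number of antennas whose channel has known rank less than $N_a$, after projecting his observation onto the range of $\mathbf H$. It therefore covers the unit-rank channels of [1, Sec. V]. For these channels and $N_a=2$, we have $C_0(\mathbf H)>0$ whenever the transmit signatures of Bob and Willie are not parallel. If they are parallel, decoding is no longer guaranteed, but the transmission stays covert.

## IV. How Fast Can Willie's Channel Change?

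Under block fading, Alice must find the null-space again in every block that she uses. We describe her choices by a *policy* $(r_j,p_j)_{j\le d}$ of measurable functions. Here $r_j(u,\lambda)$ is the probability that the $j$th null-space beam is open at relative time $u\in[0,1]$ of a block with eigenvalues $\lambda$. It is absolutely continuous and nondecreasing in $u$, with $r_j(0,\lambda)=0$ and $r_j\le1$. An open beam has power $p_j(\lambda)\ge0$. With $w_j(\lambda)=\int_0^1r_j(u,\lambda)\,du$, define

$$
\begin{aligned}
\mathcal C(\kappa)=\sup\ &\sum_j\mathbb E\big[w_j\log(1+\lambda_jp_j)\big]\\
\text{subject to: }&\sum_j\mathbb E[w_jp_j]\le P,\qquad
\mathbb E\int_0^1\Big(\sum_j\partial_ur_j\Big)^2du\le\kappa^2 .
\end{aligned} \tag{4}
$$

Let $\mathcal C(\infty)$ be the value with every $w_j=1$ and only the power constraint. This is ergodic water-filling over the null-space. Set

$$
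\kappa_n=\frac{4\,\delta\,\rho\,T}{\sqrt{N_w\,n}\,\log n}. \tag{5}
$$

**Theorem 2.** *Assume (A1) and (A2), and fix $\delta,P,\rho>0$.*

1. *If $\mathbf G^\dagger\mathbf G\preceq\rho\mathbf I$ almost surely, then*
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac{R(n,\epsilon,\delta)}{\mathcal C(\kappa_n)}\le1 .$$
2. *If $\rho\mathbf I\preceq\mathbf G^\dagger\mathbf G\preceq\rho'\mathbf I$ almost surely for some finite $\rho'$, then for every $\epsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\ \frac{R_S(n,\epsilon,\delta)}{\mathcal C(\kappa_n)}\ge1 .$$

*In particular, for an echo of gain $\rho$, the maximal covert rate with vanishing error is asymptotic to $\mathcal C(\kappa_n)$, with or without a key.*

*Proof:* See Appendix D. The outline is as follows. When $\kappa_n$ is bounded, a beam worth opening carries energy $n^{1/2+o(1)}$ in its block. To aim it accurately enough, Alice needs $\frac{N_w}{2}\log n$ nats about $\mathbf H$. She learns at most $\rho$ nats per unit of energy that reaches Willie, so each beam leaks at least $N_w\log n/(2\rho)$. A recursion with geometrically increasing probe energy attains this amount. Finally, the KL divergence is quadratic in the mean leaked power, which gives the last constraint in (4). ∎

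**Remark 2.** The echo is essential. If $\mathbf G=\mathbf 0$, the input is independent of $\mathbf H$. Since $\mathbb E[\mathbf H^\dagger\mathbf H]\succ\mathbf 0$, inequality (8) below then limits the expected transmitted energy to $\mathcal O(\sqrt n)$, and the square-root law holds for every $T$.

### A. The Threshold for a Positive Covert Capacity

Define the covert capacity as $C=\lim_{\epsilon\downarrow0}\liminf_nR(n,\epsilon,\delta)$.

**Corollary 1.** *Assume (A1), (A2) and $\rho\mathbf I\preceq\mathbf G^\dagger\mathbf G\preceq\rho'\mathbf I$. Then*

$$
C>0\iff\liminf_{n\to\infty}\frac{T}{\sqrt n\log n}>0,\qquad
C=\mathcal C(\infty)\iff\frac{T}{\sqrt n\log n}\to\infty .
$$

### B. The Scaling Law Below the Threshold

**Corollary 2.** *Assume (A1), (A2) and an echo of gain $\rho$. If $\log T/\log n\to\beta\in[0,1/2)$, the maximal number of covert nats with vanishing error is*

$$
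(1+o(1))\ \frac{2(1-2\beta)\,\delta\,\rho}{\sqrt{3N_w}}\ T\sqrt n . \tag{6}
$$

The leading term does not depend on $P$, on $\mathbf H_b$, on the fading law, or on the number of spare antennas $d$. In this regime the throughput is limited by how quickly Alice can learn.

### C. Well-Conditioned MIMO AWGN Channels

**Corollary 3.** *If $\mathbf H_b^\dagger\mathbf H_b=\bar\lambda\mathbf I$, then*

$$
\mathcal C(\kappa)=W\log\Big(1+\frac{\bar\lambda P}{W}\Big),\qquad
W=\begin{cases}\kappa/\sqrt3,&\kappa\le2d/\sqrt3,\\[2pt] d\big(1-\frac{4d^2}{9\kappa^2}\big),&\kappa\ge2d/\sqrt3.\end{cases} \tag{7}
$$

The corollaries are proved in Appendix C.

## V. Numerical Illustration

The table evaluates (7) for $N_a=N_b=2$, $N_w=1$ and $\bar\lambda P=10$. Here $W$ is the fraction of time during which the beam is open.

| $\kappa$ | 0.1 | 0.5 | 1 | 2 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| $W$ | 0.058 | 0.289 | 0.577 | 0.889 | 0.982 | 1 |
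| $\mathcal C(\kappa)$ (nats per use) | 0.30 | 1.03 | 1.68 | 2.23 | 2.37 | 2.40 |

At $\kappa=2$, Alice obtains about 93% of the null-space capacity. These are limiting values. Since $T\le n$, reaching $\kappa_n=1$ requires $\rho\ge\sqrt{N_w}\log n/(4\delta\sqrt n)$, so a weak echo calls for a very long blocklength.

## VI. Conclusion

When the warden returns an echo, a positive covert rate requires neither his CSI nor an unbounded array. A fixed null-space can be learned at no cost in rate. A fading null-space has a learning cost that is given exactly by (4) and (5), and the critical coherence time is of order $\sqrt n\log n$.

The analysis assumes a clutter-free echo whose gain does not vanish with $n$. Theorem 2 also needs the return channel to be constant within a block. Residual clutter, continuously varying fading and polylogarithmic coherence times remain open.

## Appendix A: Preliminary Bounds

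**Energy bound.** Let $\varphi(x)=x-\log(1+x)$. If $\mathbf Y\in\mathbb C^{N_w}$ has $\mathbb E\|\mathbf Y\|^2=N_w(1+x)$, the Gaussian maximum-entropy bound gives $\mathcal D(\mathbb P_{\mathbf Y}\|\mathcal{CN}(\mathbf 0,\mathbf I))\ge N_w\varphi(x)$. Divergence from a product law is superadditive. Hence, as in [3] and [1],

$$
\mathcal D\big(\mathbb P_{\mathbf Y_w^n|S}\|\mathbb P_{\mathbf Z_w^n}\big)\ge\sum_tN_w\,\varphi\Big(\mathbb E\big[\|\mathbf H\mathbf X_t\|^2\,\big|\,S\big]/N_w\Big). \tag{8}
$$

**Codebooks.** A *frame* consists of $\tau=\lceil(\log n)^{3/2}\rceil$ consecutive symbols, and frames are disjoint. A *random phase* is a uniformly random fourth root of unity, drawn privately by Alice.

Fix $\eta\in(0,1)$. A *random codeword* $\mathbf s_1,\dots,\mathbf s_n\in\mathbb C^d$ has i.i.d. $\mathcal{CN}(0,1)$ entries, conditioned on each coordinate having energy at most $(1+\eta)\tau$ in each frame. This condition fails with negligible probability. For large $n$, the codeword law is therefore at most twice the Gaussian law.

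**Lemma 1.** *Let $\mathcal F$ be a finite set of sequences $(\mathbf F_t)$ of $N_b\times d$ matrices, each satisfying $\sum_t\log\det(\mathbf I+\mathbf F_t\mathbf F_t^\dagger)\ge I$. Let $0<\theta<1/3$, and draw at most $e^{(1-3\theta)I}$ independent random codewords. There is a decoder whose error probability, averaged over the codebook, is at most*

$$2e^{-\theta^2I}+2|\mathcal F|e^{-\theta I}$$

*on every channel $\mathbf Y_t=\mathbf F_t\mathbf s_t+\mathbf e_t+\mathbf Z_t$ with $(\mathbf F_t)\in\mathcal F$, where $(\mathbf e_t)$ is any fixed sequence that vanishes whenever $\mathbf F_t\ne\mathbf 0$.*

*Proof:* Let $\imath_F(\mathbf s;\mathbf y)$ be the information density of the channel $(\mathbf F_t)$ with Gaussian input. Bob looks for a unique codeword with $\imath_F>(1-2\theta)I$ for some $F\in\mathcal F$.

For each fixed $\mathbf y$, the variable $e^{\imath_F(\mathbf s;\mathbf y)}$ has mean one under a Gaussian $\mathbf s$. Markov's inequality and a union bound over wrong codewords and over $\mathcal F$ give the second term.

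For the true codeword, an eigenmode with signal-to-noise ratio $g$ contributes $\log(1+g)+\sqrt{g/(1+g)}\,(U-U')$, where $U$ and $U'$ are independent unit exponentials. Its moment generating function at $-\theta$ is

$$
(1+g)^{-\theta}\Big(1-\frac{\theta^2g}{1+g}\Big)^{-1}\le(1+g)^{-\theta+\theta^2},
$$

because $1-\theta^2x\ge(1-x)^{\theta^2}$ on $[0,1]$. The Chernoff bound gives the first term. ∎

Rounding the entries of $\mathbf F_t$ to a grid of spacing $n^{-3}$ changes Bob's law by $o(1)$ in total variation. It changes the sum of log-determinants by $o(1)$. We use this rounding to make $\mathcal F$ finite.

**Lemma 2.** *Given a hidden variable $\Theta$, let $\mathbf U_1,\dots,\mathbf U_q$ be independent complex random vectors, each with a law invariant under multiplication by $\sqrt{-1}$. Suppose that $\|\mathbf U_f\|^2\le b$, where $qb\ge1$ and $x:=qb^2\le1$. Suppose also that all the vectors vanish outside a $\Theta$-event of probability at most $\pi$. Then, for independent standard complex Gaussian noise $\mathbf Z$,*

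$$
\mathcal D(\mathbb P_{\mathbf U+\mathbf Z}\|\mathbb P_{\mathbf Z})\le\frac12\sum_f\big\|\mathbb E\,\mathbf U_f\mathbf U_f^\dagger\big\|_F^2+\mathcal O(\pi^2x^{3/2}),
$$

*with an absolute implied constant.*

*Proof:* Let $L_\vartheta$ be the likelihood ratio given $\Theta=\vartheta$, and let $\mathbf\Lambda_{f,\vartheta}=\mathbb E[\mathbf U_f\mathbf U_f^\dagger|\vartheta]$. For $k\le4$, take independent copies $\mathbf U^{(i)}$ drawn given $\vartheta_i$. Gaussian integration and Taylor expansion give

$$
\begin{aligned}
\mathbb E_{\mathbf Z}\prod_{i\le k}L_{\vartheta_i}
&=\prod_f\mathbb E\exp\Big(2\sum_{i<j}\mathrm{Re}\,\langle\mathbf U^{(i)}_f,\mathbf U^{(j)}_f\rangle\Big)\\
&=\prod_f\Big(1+\sum_{i<j}\mathrm{tr}(\mathbf\Lambda_{f,\vartheta_i}\mathbf\Lambda_{f,\vartheta_j})+\mathcal O(b^3)\Big)\\
&=1+\sum_{i<j}\sum_f\mathrm{tr}(\mathbf\Lambda_{f,\vartheta_i}\mathbf\Lambda_{f,\vartheta_j})+\mathcal O(x^2).
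\end{aligned}
$$

The second line uses the phase invariance, and the third uses $qb^3\le x^2$.

Put $g=\mathbb E_\Theta L_\Theta-1$. Since $L_\vartheta=1$ when the vectors vanish, the case $k=2$ gives

$$\mathbb Eg^2=\sum_f\|\mathbb E\,\mathbf U_f\mathbf U_f^\dagger\|_F^2+\mathcal O(\pi^2x^2).$$

In the expansion of $\mathbb E(L_\vartheta-1)^4$, the trace term has coefficient $6-4\cdot3+6=0$. This moment is therefore $\mathcal O(x^2)$, and Minkowski's inequality gives $\|g\|_3\le\|g\|_4=\mathcal O(\pi\sqrt x)$. The claim follows from $\mathbb Eg=0$ and from $(1+g)\log(1+g)\le g+g^2/2+|g|^3/2$ for $g\ge-1$. ∎

## Appendix B: Proof of Theorem 1

**Converse:** Let $\bar{\mathbf Q}=\frac1n\sum_t\mathbb E\mathbf X_t\mathbf X_t^\dagger$. Bob's noise is independent of the input, so Fano's inequality gives $R\le\log\det(\mathbf I+\mathbf H_b\bar{\mathbf Q}\mathbf H_b^\dagger)+o(1)$. Apply (8) with $S$ equal to the deterministic $\mathbf H$. By convexity, $\mathrm{tr}(\mathbf H\bar{\mathbf Q}\mathbf H^\dagger)\to0$. Every limit point of $\bar{\mathbf Q}$ is thus supported on $\ker\mathbf H$, and $R\le C_0(\mathbf H)$.

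**Achievability:**

**1- One round of probing.** Suppose that Alice has an $N_a\times d$ isometry $\mathbf V$ with $\|\mathbf H\mathbf V\|_F\le r$. Let $\mathbf\Pi$ project onto $\ker\mathbf H$, so that $\|(\mathbf I-\mathbf\Pi)\mathbf V\|_F\le r/\sigma_-$. Let $\mathbf V^*$ be a polar factor of $\mathbf\Pi\mathbf V$ with range $\ker\mathbf H$. The singular values $s_i\le1$ of $\mathbf\Pi\mathbf V$ satisfy

$$\|\mathbf\Pi\mathbf V-\mathbf V^*\|_F^2=\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\|(\mathbf I-\mathbf\Pi)\mathbf V\|_F^2 .$$

Hence $\|\mathbf V-\mathbf V^*\|_F\le2r/\sigma_-$.

Define $c$ by $\rho'\sigma_+^2c^2=\rho/8$. Among the isometries within Frobenius distance $2r/\sigma_-$ of $\mathbf V$, Alice takes a maximal $cr$-separated set of candidates. Its size is bounded independently of $r$. For a candidate $\mathbf V'$, put $h=\|\mathbf H\mathbf V'\|_F^2/r^2$. Every candidate has $h=\mathcal O(1)$, and at least one has $h\le\sigma_+^2c^2$.

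Alice sends each column of $\mathbf V'/r$ as a pulse, $\lceil\log^2n\rceil$ times. The score of $\mathbf V'$ is $\|\mathbf Y_a\|^2-N_e$, summed over columns and averaged over repetitions. Its noise consists of centered chi-square terms and a martingale with conditionally Gaussian increments of bounded variance. Except with negligible probability, every score lies in

$$[\rho h-\rho/16,\ \rho'h+\rho/16].$$

The smallest score is then at most $3\rho/16$, so the winning candidate has $h\le1/4$. It replaces $\mathbf V$, and $r$ is halved.

Alice starts from any isometry with $r=\sigma_+\sqrt d$ and stops when $r\le n^{-1/3}$. This takes $\mathcal O(\log^3n)$ pulses, of total energy $\mathcal O(n^{2/3}\log^3n)$.

**2- Timing.** At each of the first $\lceil\sqrt n\rceil$ symbols, Alice sends her next pulse with probability $n^{-1/3}$. If she does not finish in this period, she stays silent afterwards. That event has negligible probability.

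**3- Data transmission.** Alice rotates the columns of the final $\mathbf V$ to diagonalize $\mathbf V^\dagger\mathbf H_b^\dagger\mathbf H_b\mathbf V$, and water-fills with total power $(1-\eta)P$. In the remaining frames she sends $\xi\,\mathbf V\,\mathrm{diag}(\sqrt{p_j})\,\mathbf s_t$, with a new random phase $\xi$ for each frame. The total energy is at most $(1-\eta^2)nP+o(n)$.

**4- Decoding at Bob.** Suppose that probing succeeds and $C_0(\mathbf H)\ge R+\gamma$. The final $\mathbf V$ is within $\mathcal O(n^{-1/3})$ of an isometry onto $\ker\mathbf H$. For small $\eta$ and large $n$, Bob's matrix sequence therefore has a sum of log-determinants at least $I=n(R+\gamma/2)$.

After rounding, there are at most $n^{\mathcal O(1)}4^{n/\tau}=e^{o(n)}$ such sequences. Bob ignores the probing period. For small $\theta$, the bound of Lemma 1 is exponentially small, even when summed over all these sequences. One codebook of rate $R$ is thus reliable for all of them.

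**5- KL constraint at Willie.** Fix the message and use the chain rule. Conditioning on the entire past can only increase each term.

Until a round fails, a symbol in the probing period has conditional law $(1-n^{-1/3})\,\mathcal{CN}(\mathbf 0,\mathbf I)+n^{-1/3}\,\mathcal{CN}(\mathbf v,\mathbf I)$ with $\|\mathbf v\|=\mathcal O(1)$. Its $\chi^2$-divergence from noise is $\mathcal O(n^{-2/3})$.

After successful probing, a data frame reaches Willie as $\xi\mathbf u$ with $\|\mathbf u\|^2=\mathcal O(\tau n^{-2/3})$. Its $\chi^2$-divergence is $\mathbb E\exp(2\|\mathbf u\|^2\mathrm{Re}\,\xi)-1=\mathcal O(\|\mathbf u\|^4)$.

After a failure, the divergence is at most the received energy, which is at most $\sigma_+^2nP$, and failures have negligible probability. Since $\mathcal D\le\chi^2$, the total is $\mathcal O(n^{-1/6}+\tau n^{-1/3})$. ∎

## Appendix C: Properties of $\mathcal C(\kappa)$ and Proofs of the Corollaries

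**1- Regularity.** Since $\mathbf H$ has a density and $d\ge1$, a fixed nonzero row of $\mathbf H_b$ almost surely lies outside the row space of $\mathbf H$. Thus $\lambda_1>0$ almost surely, and $\mathcal C(\kappa)>0$ for $\kappa>0$.

The function $\mathcal C$ is nondecreasing. Scaling the $r_j$ gives $\mathcal C(\theta\kappa)\ge\theta\,\mathcal C(\kappa)$ for $\theta\le1$. Hence $\mathcal C$ is continuous on $(0,\infty)$, and $\mathcal C(\kappa)\ge\min(1,\kappa)\,\mathcal C(1)$. The policies $r_j=\min(1,u/s)$ with $s\downarrow0$ show that $\mathcal C(\kappa)\uparrow\mathcal C(\infty)$.

**2- A Lagrange multiplier.** Problem (4) is a concave program in the variables $r_j$ and $w_jp_j$. For fixed $\kappa\in(0,\infty)$, its value is therefore concave in $P$. It is also nondecreasing and unbounded in $P$, so it has a supergradient $\nu>0$. Put $\psi(x)=\max_{p\ge0}[\log(1+xp)-\nu p]$, which is continuous, nonnegative and nondecreasing. Apply the supergradient inequality to the maximizing powers. Every $(r_j)$ that satisfies the last constraint in (4) then obeys

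$$
\nu P+\sum_j\mathbb E[w_j\psi(\lambda_j)]\le\mathcal C(\kappa). \tag{9}
$$

**3- Small $\kappa$.** Since $w_j=\int_0^1(1-u)\,\partial_ur_j\,du$, the Cauchy–Schwarz inequality gives $\sum_j\mathbb Ew_j\le\kappa/\sqrt3$. Jensen's inequality then gives $\mathcal C(\kappa)\le\frac{\kappa}{\sqrt3}\log(1+\sqrt3\bar\lambda P/\kappa)$.

For a lower bound, take $r_1=\frac{\sqrt3\kappa}{2}(2u-u^2)$ and $p_1=P/\kappa$, with the other beams closed. This policy has value $\frac\kappa{\sqrt3}\mathbb E\log(1+\lambda_1P/\kappa)$. By Fatou's lemma,

$$
\mathcal C(\kappa)=(1+o(1))\,\frac{\kappa}{\sqrt3}\log\frac1\kappa\qquad(\kappa\downarrow0). \tag{10}
$$

Corollary 2 follows from Theorem 2, (5) and (10), because $\log(1/\kappa_n)\sim(\frac12-\beta)\log n$.

**4- Proof of Corollary 1.** Apply part 1 of Theorem 2 with $\rho'$ and part 2 with $\rho$. It remains to show that $\mathcal C(\kappa)<\mathcal C(\infty)$ for finite $\kappa$.

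Define $\psi$ using the water-filling multiplier $\nu$ of $\mathcal C(\infty)$. Then $\mathcal C(\infty)=\nu P+\sum_j\mathbb E\psi(\lambda_j)$ and $\mathbb E\psi(\lambda_1)>0$. Every feasible policy falls short of this value by at least $\int_0^1\mathbb E[(1-r_1)\psi(\lambda_1)]\,du$. Since $\mathbb Er_1(u,\lambda)\le\kappa\sqrt u$ and $\psi(\lambda_1)$ is bounded, this integral has a positive lower bound that does not depend on the policy.

**5- Proof of Corollary 3.** Equal powers are optimal. It remains to maximize $W=\int_0^1r$, where $r=\sum_jr_j$ is any nondecreasing profile with $r(0)=0$, $r\le d$ and $\int r'^2\le\kappa^2$. For $s\in(0,1]$,

$$
W\le(1-s)d+\int_0^1[s-u]^+r'(u)\,du\le(1-s)d+\kappa s^{3/2}/\sqrt3 .
$$

Equality holds for $s=\min(1,4d^2/(3\kappa^2))$ and $r'$ proportional to $[s-u]^+$. This gives (7). ∎

## Appendix D: Proof of Theorem 2

It suffices to treat subsequences along which $\kappa_n\to\kappa\in[0,\infty]$. By (A2), padding or rounding lengths to whole numbers of symbols or frames changes the estimates below only by factors $1+o(1)$.

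### Converse

Fix $K$, and split each block into $K$ slots of $m=T/K$ symbols. Pick a block uniformly at random. Expectations include this choice, and $(\mathbf H,\mathbf G)$ denotes the state of the chosen block. Define

$$
\mathbf Q_k=\frac1m\sum_{t\in\text{slot }k}\mathbf X_t\mathbf X_t^\dagger,\qquad \mathbf W_k=m\sum_{i\le k}\mathbf Q_i .
$$

Fix a finite partition of the values of $\mathbf H$ into cells $\mathcal A$ of positive probability. The mean leaked energy in slot $k$, and its normalized version, are

$$
e_k(\mathcal A)=m\,\mathbb E\big[\mathrm{tr}(\mathbf H\mathbf Q_k\mathbf H^\dagger)\,\big|\,\mathcal A\big],\qquad a_k(\mathcal A)=\frac{2\rho\,e_k(\mathcal A)}{N_w\log n}.
$$

**1- KL constraint analysis.** By (2), (8) and the convexity of $\varphi$,

$$
\frac nK\sum_k\sum_{\mathcal A}\mathbb P(\mathcal A)\,N_w\,\varphi\Big(\frac{e_k(\mathcal A)}{mN_w}\Big)\le2\delta^2 .
$$

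Hence $e_k(\mathcal A)/m=\mathcal O(n^{-1/2})$. Since $\varphi(x)\sim x^2/2$ as $x\to0$, we obtain

$$
K\sum_k\sum_{\mathcal A}\mathbb P(\mathcal A)\,a_k(\mathcal A)^2\le(1+o(1))\,\kappa_n^2 . \tag{11}
$$

**2- What Alice can learn.** In this step, condition on $\mathbf H\in\mathcal A$. Let $U$ consist of the block index and everything Alice knows when the block starts. It is independent of $(\mathbf H,\mathbf G)$. Let $Y$ be the echoes in the first $k$ slots. The pair $(U,Y)$ determines $\mathbf W_k$. Using pure noise as the reference law, the chain rule gives

$$
I(\mathbf H;U,Y)\le\mathbb E\,\mathcal D\big(\mathbb P_{Y|\mathbf H,\mathbf G,U}\,\|\,\mathbb P_{\mathbf Z_a^{km}}\big)=\sum_{t\le km}\mathbb E\|\mathbf G\mathbf H\mathbf X_t\|^2\le\rho\sum_{i\le k}e_i(\mathcal A).
$$

For deterministic $\mathbf W\succeq\mathbf 0$, let $\Psi(\mathbf W)=-\log\mathbb E[e^{-\mathrm{tr}(\mathbf H\mathbf W\mathbf H^\dagger)}|\mathcal A]\ge0$. Apply the variational inequality $\mathcal D(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}h-\log\mathbb E_{\mathbb Q}e^h$ to the posterior and prior of $\mathbf H$, with $h=-\theta\,\mathrm{tr}(\mathbf H\mathbf W_k\mathbf H^\dagger)$. For every $\theta>0$, this yields

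$$
\mathbb E[\Psi(\theta\mathbf W_k)\,|\,\mathcal A]\le(\rho+\theta)\sum_{i\le k}e_i(\mathcal A). \tag{12}
$$

By (A1) and a Gaussian integral, $\Psi(\mathbf W)\ge N_w\log\det(\mathbf I+\mathbf W)-c$, where $c$ depends only on the fading law and the cell. We draw two consequences.

First, $\Psi(\mathbf W)\ge1$ once $\mathrm{tr}\,\mathbf W$ exceeds a constant. As $\Psi$ is concave with $\Psi(\mathbf 0)=0$, it is at least a constant multiple of $\min(1,\mathrm{tr}\,\mathbf W)$. Take $\theta=1$ in (12), average over the cells and use (11). This gives

$$
\mathbb E\min(1,\mathrm{tr}\,\mathbf W_K)=\mathcal O\big(\min(1,\kappa_n)\log n\big). \tag{13}
$$

Second, let $\Phi(\mathbf W)$ be the sum of $\log g$ over the eigenvalues $g$ of $\mathbf W$ that exceed $\log n$. Either $\Phi=0$ or $\Phi\ge\log\log n$. For fixed $\theta$, it follows that $\Psi(\theta\mathbf W)\ge(1-o(1))N_w\Phi(\mathbf W)$, uniformly in $\mathbf W$. Since $\theta$ is arbitrary, (12) gives

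$$
\mathbb E[\Phi(\mathbf W_k)\,|\,\mathcal A]\le(1+o(1))\,\frac{\log n}2\sum_{i\le k}a_i(\mathcal A). \tag{14}
$$

**3- Probability of decoding error analysis.** Let $f(\mathbf Q)=\log\det(\mathbf I+\mathbf H_b\mathbf Q\mathbf H_b^\dagger)$. Bob's noise is independent of the message, the key and the input. By Fano's inequality, $(1-\epsilon)nR-\log2$ is at most the sum of the input–output mutual informations of all the slots.

Choose $n^{\mathcal O(1)}$ matrices $\mathbf Q'$ such that every $\mathbf Q\succeq\mathbf 0$ with trace at most $nP$ satisfies $\mathbf Q\preceq\mathbf Q'\preceq\mathbf Q+\mathbf I/n$ for one of them. Form a reference output law that gives weight $1-1/n$ to pure noise and spreads the rest evenly over the laws $\mathcal{CN}(\mathbf 0,\mathbf I+\mathbf H_b\mathbf Q'\mathbf H_b^\dagger)^{\otimes m}$. The mutual information of a slot is at most the mean divergence from this reference.

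For an input with empirical covariance $\mathbf Q$, the component $\mathbf Q'$ bounds the divergence by $mf(\mathbf Q)+\mathcal O(\log n)$. The noise component bounds it by $\bar\lambda\,m\,\mathrm{tr}\,\mathbf Q+2/n$. Use the second bound when $m\,\mathrm{tr}\,\mathbf Q<1$ and the first otherwise. Then

$$
(1-\epsilon)R\le\frac1K\sum_k\mathbb Ef(\mathbf Q_k)+\mathcal O\Big(\frac{\log n}T\Big)\mathbb E\min(1,\mathrm{tr}\,\mathbf W_K)+\mathcal O\Big(\frac1n\Big). \tag{15}
$$

By (13) and (A2), the last two terms are $o(\min(1,\kappa_n))$, and hence $o(\mathcal C(\kappa_n))$.

**4- The case $\kappa=0$.** Use the partition with one cell. Since $m\mathbf Q_k\preceq\mathbf W_k$, the quantity $f(\mathbf Q_k)$ is at most the sum of $\log(1+\bar\lambda g/m)$ over the eigenvalues $g$ of $\mathbf W_k$. Put $g^*=m/\kappa_n$, so that $\log g^*\sim\frac12\log n$. For $g\ge1$,

$$
\log\Big(1+\frac{\bar\lambda g}m\Big)\le\frac{\bar\lambda}m+\frac{\log g}{\log g^*}\log\Big(1+\frac{\bar\lambda}{\kappa_n}\Big)+\frac g{g^*}.
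$$

For $g\le g^*$, this follows from convexity in $\log g$. For $g>g^*$, the left side exceeds its value at $g^*$ by at most $\log(g/g^*)$.

Use this bound for $g>\log n$, and use $\bar\lambda g/m$ for the other eigenvalues. With (13), (14) and $\mathbb E\,\mathrm{tr}\,\mathbf W_k\le TP$, we get

$$
\mathbb Ef(\mathbf Q_k)\le(1+o(1))\log\frac1{\kappa_n}\sum_{i\le k}a_i+\mathcal O(\kappa_n).
$$

By the Cauchy–Schwarz inequality and (11),

$$
\frac1K\sum_k\sum_{i\le k}a_i=\sum_i\frac{K-i+1}K\,a_i\le(1+o(1))\Big(1+\frac1K\Big)\frac{\kappa_n}{\sqrt3}.
$$

The claim follows from (15) and (10) on letting $K\to\infty$.

**5- The case $\kappa>0$.** Let $\mathbf\Pi$ project onto $\ker\mathbf H$, and let $\mathbf Q_k^\circ=\mathbf\Pi\mathbf Q_k\mathbf\Pi$. By Step 1, $\mathbb E\,\mathrm{tr}(\mathbf H\mathbf Q_k\mathbf H^\dagger)\to0$. The matrix $\mathbf H$ has a fixed law and full rank almost surely, so $\mathrm{tr}((\mathbf I-\mathbf\Pi)\mathbf Q_k)\to0$ in probability. Also, $\mathbb E\,\mathrm{tr}\,\mathbf Q_k\le KP$. Therefore

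$$\|\mathbf Q_k-\mathbf Q_k^\circ\|\le2\sqrt{\mathrm{tr}\,\mathbf Q_k\cdot\mathrm{tr}((\mathbf I-\mathbf\Pi)\mathbf Q_k)}\to0$$

in probability. The function $f$ is Lipschitz and grows only logarithmically in the trace. By uniform integrability, $\mathbb Ef(\mathbf Q_k)=\mathbb Ef(\mathbf Q_k^\circ)+o(1)$.

Let $q_{k1}\ge\dots\ge q_{kd}$ be the eigenvalues of $\mathbf Q_k^\circ$ on $\ker\mathbf H$. For positive semidefinite matrices, $\det(\mathbf I+\mathbf A\mathbf B)$ is at most the product of the terms $1+\alpha_j\beta_j$ over their similarly ordered eigenvalues [20, Ch. 9]. Thus

$$f(\mathbf Q_k^\circ)\le\sum_j\log(1+\lambda_jq_{kj}).$$

If $\kappa=\infty$, Jensen's inequality now bounds (15) by $\mathcal C(\infty)+o(1)$, as required.

Suppose that $\kappa<\infty$. Take $\nu$ and $\psi$ from (9), and fix $\gamma>0$. Choose cells that are determined by $\lambda$ and on which each $\psi(\lambda_j)$ varies by at most $\gamma$. We have

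$$
f(\mathbf Q_k^\circ)-\nu\,\mathrm{tr}\,\mathbf Q_k\le\sum_j\psi(\lambda_j)\,\mathbf 1\{q_{kj}>\gamma\}+d\bar\lambda\gamma . \tag{16}
$$

By interlacing, the number of $j$ with $q_{kj}>\gamma$ is at most the number of eigenvalues of $\mathbf W_k$ above $\gamma m$. The latter is at most $\Phi(\mathbf W_k)/\log(\gamma m)$. Since $\log m\sim\frac12\log n$, (14) gives

$$
\sum_j\mathbb P(q_{kj}>\gamma\,|\,\mathcal A)\le A_k:=(1+o(1))\sum_{i\le k}a_i(\mathcal A),
$$

where the same $o(1)$ term is used for all $k$ and all cells.

On each cell, let $A(u)$ be piecewise linear with $A(0)=0$ and $A(k/K)=A_k$. Set $r_j(u)=\min(1,[A(u)-j+1]^+)$. Then $\sum_j\partial_ur_j\le A'$. By (11), these functions satisfy the last constraint in (4) after scaling by a factor $1-o(1)$.

The weights $\psi(\lambda_j)$ are nonincreasing in $j$, so a total probability of $A_k$ is best placed on the first indices. The mean of the sum in (16) is therefore at most $\sum_j\mathbb E[\psi(\lambda_j)r_j(k/K)]+d\gamma$. Moreover, $\frac1K\sum_kr_j(k/K)\le w_j+1/K$. Averaging (16) over $k$ and applying (9) gives

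$$
\limsup_{n\to\infty}\frac1K\sum_k\mathbb Ef(\mathbf Q_k)\le\mathcal C(\kappa)+\mathcal O(\gamma+1/K),
$$

with an implied constant independent of $\gamma$ and $K$. Together with (15), this proves the converse. ∎

### Achievability

Fix a small $\gamma>0$, and write $\mathbf A=\mathbf G\mathbf H$. Then $\ker\mathbf A=\ker\mathbf H$ and $\mathbf H=\mathbf G^+\mathbf A$, with $\|\mathbf G^+\|^2\le1/\rho$.

**1- Choosing a schedule.** Divide each block into slots $0,1,\dots,K$ of $m=T/(K+1)$ symbols, each consisting of whole frames. Take $K=dK_0$, and arrange slots $1,\dots,K$ into $K_0$ consecutive groups of $d$ slots.

A policy and a value of $\lambda$ define a random schedule. Beam $j$ is assigned to group $h$ with probability $r_j(h/K_0,\lambda)-r_j((h-1)/K_0,\lambda)$, and to no group with the remaining probability. An independent uniform permutation of $\{1,\dots,d\}$ gives each beam its position within its group, so no slot receives two beams.

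Let $\alpha_k(\lambda)$ be the probability that slot $k$ receives a beam. Let $\hat w_j(\lambda)$ be the mean fraction of the block formed by unassigned slots that follow the slot of beam $j$. Then $|\hat w_j-w_j|=\mathcal O(1/K)$, and the Cauchy–Schwarz inequality gives

$$
\bar\kappa^2:=(K+1)\sum_k\mathbb E\,\alpha_k(\lambda)^2\le\Big(1+\frac1K\Big)\,\mathbb E\int_0^1\Big(\sum_j\partial_ur_j\Big)^2du .
$$

Alice will enter each block with probability $\pi$, chosen as follows.

- *If $\kappa>0$,* set $\pi=1$. Take a nearly optimal policy, using a large finite constraint if $\kappa=\infty$. Truncate the $p_j$, scale the $r_j$ down slightly, and take $K$ large. Then approximate the assignment probabilities and powers in $L^2$ by continuous functions of $\lambda$ with values in the same compact convex set. This gives
$$\bar\kappa<\kappa,\qquad\sum_j\mathbb E[\hat w_jp_j]<P,\qquad\sum_j\mathbb E[\hat w_j\log(1+\lambda_jp_j)]\ge(1-\gamma)\,\mathcal C(\kappa).$$
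- *If $\kappa=0$,* use only beam 1, with $r_1=2u-u^2$ and $p_1=P$. Set $\pi=(1-\gamma)\kappa_n/\bar\kappa$. For large $K$, we have $\hat w_1p_1<P$ and $\pi\hat w_1\ge(1-2\gamma)\kappa_n/\sqrt3$.

In both cases $\pi n/T\to\infty$. Put $\Gamma=\log(T/\pi)$. If $\kappa<\infty$, then $\Gamma\sim\frac12\log n$. If $\kappa=\infty$, then $\frac12\log n\le\Gamma\le\log n$ for large $n$.

Let $c_\eta=\eta/\big((1-\eta)\log\frac1{1-\eta}\big)$, which tends to one as $\eta\downarrow0$. Fix $\eta$ small enough that

$$
\limsup_{n\to\infty}\ c_\eta\,\frac{\pi\bar\kappa}{\kappa_n}\cdot\frac{2\Gamma}{\log n}<1,\qquad
(1+\eta)(1+\eta\sqrt d)^2\sum_j\mathbb E[\hat w_jp_j]<P . \tag{17}
$$

**2- The protocol in one block.** Set $E_i=(\log n)^{1/2}(1-\eta)^{-i}$. Let $J$ be the first index with $E_J\ge T/(\pi(\log n)^{1/8})$. Then $J=\Theta(\log n)$ and $J\eta/(1-\eta)\sim c_\eta\Gamma$. Fix a small constant $\sigma>0$.

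To *probe* a vector $\mathbf x$ over $\ell$ symbols, Alice sends $\xi_t\mathbf x/\sqrt\ell$ with a new random phase at every symbol. She then computes

$$\ell^{-1/2}\sum_t\bar\xi_t\mathbf Y_{a,t}=\mathbf A\mathbf x+\mathbf z .$$

The noise $\mathbf z$ is standard Gaussian and independent of the phases. In a block that she enters, Alice proceeds in three parts.

*Survey.* In slot 0 she probes $\sqrt{E_0}$ times each coordinate vector, over $m/N_a$ symbols each. She obtains $\mathbf A+\mathbf N/\sqrt{E_0}$, where $\mathbf N$ is a standard Gaussian matrix. Let $\hat{\mathbf A}$ be the best rank-$N_w$ approximation of this matrix, so that

$$\|\hat{\mathbf A}-\mathbf A\|\le2\|\mathbf N\|/\sqrt{E_0}. \tag{18}$$

She leaves the block if $\|\hat{\mathbf A}^+\|>1/\sigma$. Otherwise she compresses $\mathbf H_b^\dagger\mathbf H_b$ to $\ker\hat{\mathbf A}$ and finds its eigenvalues $\hat\lambda$ and orthonormal eigenvectors $\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_d$. She draws the schedule using $\hat\lambda$.

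*Acquisition.* The slot assigned to beam $j$ is divided into $J$ equal stages. Start from $\mathbf v_0=\hat{\mathbf v}_j$. In stage $i=0,\dots,J-1$, Alice probes $\sqrt{E_i}\,\mathbf v_i$, obtains $\mathbf y_i=\sqrt{E_i}\,\mathbf A\mathbf v_i+\mathbf z_i$, and sets

$$
\mathbf v_{i+1}=\mathbf v_i-\eta\,\hat{\mathbf A}^+\mathbf y_i/\sqrt{E_i}. \tag{19}
$$

She leaves the block if $\|\mathbf y_i\|>2\log n$ or $\|\mathbf v_{i+1}-\mathbf v_0\|>\eta$. If she completes the slot, beam $j$ is open with direction $\mathbf v^{(j)}=\mathbf v_J$.

*Data.* In the unassigned slots she sends

$$\xi\sum_{j\text{ open}}\sqrt{p_j(\hat\lambda)/\pi}\ \mathbf v^{(j)}s_{t,j},$$

where $\mathbf s^n$ is the codeword and $\xi$ is a new random phase for each frame. She ignores the echoes of the data.

**3- Analysis of the recursion.** Let $\boldsymbol\zeta_i=\sqrt{E_i}\,\mathbf A\mathbf v_i$ and $\mathbf B=\mathbf A\hat{\mathbf A}^+$. By (18) and (19),

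$$
\|\boldsymbol\zeta_0\|\le2\|\mathbf N\|,\qquad
\boldsymbol\zeta_{i+1}=(1-\eta)^{-1/2}\big(\boldsymbol\zeta_i-\eta\,\mathbf B(\boldsymbol\zeta_i+\mathbf z_i)\big). \tag{20}
$$

Call the survey *accurate* if $\|\mathbf N\|_F\le E_0^{1/4}$. The probability of an inaccurate survey decays faster than every power of $1/\log n$.

Condition on the state and on an accurate, accepted survey. Let $\mathbf\Pi_A$ project onto the range of $\mathbf A$. By (18), both

$$\mathbf B-\hat{\mathbf A}\hat{\mathbf A}^+=(\mathbf A-\hat{\mathbf A})\hat{\mathbf A}^+\quad\text{and}\quad(\mathbf I-\mathbf\Pi_A)\hat{\mathbf A}\hat{\mathbf A}^+=(\mathbf I-\mathbf\Pi_A)(\hat{\mathbf A}-\mathbf A)\hat{\mathbf A}^+$$

have norm at most $2E_0^{-1/4}/\sigma$. The projections $\mathbf\Pi_A$ and $\hat{\mathbf A}\hat{\mathbf A}^+$ have equal rank, so $\|\mathbf B-\mathbf\Pi_A\|\le4E_0^{-1/4}/\sigma\to0$.

Run (20) without the rules for leaving the block, and let $\mathbf\Sigma_i=\mathbb E\,\boldsymbol\zeta_i\boldsymbol\zeta_i^\dagger$. Each $\boldsymbol\zeta_i$ lies in the range of $\mathbf A$ and is independent of $\mathbf z_i$. Hence

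$$
\|\mathbf\Sigma_{i+1}\|\le(1-\eta+o(1))\|\mathbf\Sigma_i\|+\frac{\eta^2+o(1)}{1-\eta}.
$$

Uniformly in the conditioning, it follows that

$$
\|\mathbf\Sigma_i\|\le\mu_i:=(1+o(1))\frac{\eta}{1-\eta}+4\sqrt{E_0}\Big(1-\frac\eta2\Big)^i,\qquad
J\sum_{i<J}\mu_i^2\sim c_\eta^2\Gamma^2 . \tag{21}
$$

The last relation uses $E_0=o(J)$.

By (21), $\sum_i\mathbb E\|\mathbf y_i\|^2=\mathcal O(\log n)$ and $\sum_i\mathbb E\|\mathbf v_{i+1}-\mathbf v_i\|=\mathcal O(E_0^{-1/4})$. Markov's inequality shows that each acquisition is completed with probability tending to one, and that $\mathbf v^{(j)}-\hat{\mathbf v}_j\to\mathbf 0$ in probability. By (18), $\hat\lambda\to\lambda$ in probability as well.

**4- Average power constraint.** Alice charges each block its probing energy, which is $\mathcal O(E_J)=o(T/\pi)$. For each data slot she adds

$$(1+\eta)(1+\eta\sqrt d)^2\,m\sum_{j\text{ open}}p_j(\hat\lambda)/\pi .$$

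The charge bounds the true energy, does not depend on the codeword, and is $\mathcal O(T/\pi)=o(n)$. Alice stops entering blocks once she has entered $2\pi n/T$ of them, or once her remaining budget would not cover the largest possible charge. The power constraint then always holds.

Without this stopping rule, the charges are i.i.d. across blocks. By (17), Chebyshev's inequality and $\pi n/T\to\infty$, the rule is invoked with probability tending to zero.

**5- Vanishing probability of decoding error at Bob.** In data slots, Bob receives $\mathbf F_t\mathbf s_t$ plus noise, where $\mathbf F_t$ includes the phase and the precoder. Set $\mathbf F_t=\mathbf 0$ elsewhere. The sequence $(\mathbf F_t)$ and the probes are independent of the message and the codebook.

If $\kappa>0$, Step 3 shows that $\log\det(\mathbf I+\mathbf F_t\mathbf F_t^\dagger)$ differs from $\sum_{j\text{ open}}\log(1+\lambda_jp_j)$ by $o(1)$ in probability in each data slot. If $\kappa=0$, it equals $(1+o(1))\log(1/\kappa_n)$ in probability when the beam is open, since $\lambda_1>0$.

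Choose $\sigma$ small enough that rejected surveys are rare. By Step 1 and (10), the log-determinants of one block then have mean sum at least $(1-3\gamma)T\,\mathcal C(\kappa_n)$. This sum is zero unless the block is entered, and it is always $\mathcal O(T\mathcal C(\kappa_n)/\pi)$. By Chebyshev's inequality, the sum over all blocks exceeds $I=(1-4\gamma)n\,\mathcal C(\kappa_n)$ with probability tending to one.

A rounded sequence $(\mathbf F_t)$ is specified by the entered blocks, one matrix per slot, and one phase per frame. Thus

$$\log|\mathcal F|=\mathcal O\Big(\frac{\pi n\log n}T+\frac{\pi n}\tau\Big)=o(\pi n)=o(I).$$

Apply Lemma 1 with $\theta=\gamma$, and average over $(\mathbf F_t)$ and the probes. We obtain a fixed public codebook with vanishing error and rate at least $(1-7\gamma)\,\mathcal C(\kappa_n)$.

**6- KL constraint at Willie.** Fix the message. Given $S$ and the entire past, each block is either silent or follows the protocol of Step 2. By the chain rule and convexity, it suffices to bound the mean divergence of one such block and multiply by $n/T$.

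The divergence of a block is always at most its mean received energy, and hence at most $\|\mathbf H\|^2nP$. By (A1), states with $\|\mathbf H\|_F>\log n$ contribute a negligible amount. Fix a state with $\|\mathbf H\|_F\le\log n$.

Let $\Theta$ consist of the decision to enter, the matrix $\mathbf N$, the schedule, and the noises $\mathbf z_i$ of all potential stages. It is independent of the phases. Let $\mathcal N$ be the event that $\mathbf N$ and all the $\mathbf z_i$ have norm at most $\log n$. Its complement has negligible probability. By convexity, we may condition on $\mathcal N$ at negligible cost.

On $\mathcal N$, Alice uses $\mathbf v_{i+1}$ only if $\|\mathbf y_i\|\le2\log n$, which forces $\|\boldsymbol\zeta_i\|\le3\log n$. Since $\|\mathbf B\|=\mathcal O(\log n)$, (20) shows that every vector she uses has $\|\boldsymbol\zeta_i\|=\mathcal O(\log^2n)$. This holds whether or not the survey is accurate.

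Let $\mathbf U_f$ be the signal that reaches Willie in frame $f$. An acquisition symbol delivers energy at most $J\|\boldsymbol\zeta_i\|^2/(m\rho)$. By the choice of $J$, a data frame satisfies

$$
\|\mathbf U_f\|^2=\mathcal O\Big(\frac{\tau(\log n)^{1/8}}T\Big)\sum_{j\text{ open}}\|\boldsymbol\zeta_J^{(j)}\|^2 . \tag{22}
$$

Every frame, including those of the survey, therefore has $\|\mathbf U_f\|^2\le b:=(\log n)^7/T$ for large $n$. Given $\Theta$, the frames are independent and phase-invariant. Lemma 2 applies, and by (A2) its remainder is $o(\pi^2/T)$.

It remains to bound $\big(\sum_f\|\mathbb E[\mathbf U_f\mathbf U_f^\dagger\mathbf 1_{\mathcal N}]\|_F^2\big)^{1/2}$. This norm is monotone on positive semidefinite matrices. We split the second moments into four parts and bound the squared norm of each. For accurate surveys, dropping $\mathbf 1_{\mathcal N}$ and the rules for leaving an acquisition can only increase them.

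- *The survey slot* contributes $\mathcal O(\pi^2\|\mathbf H\|^4E_0^2/T)=\mathcal O(\pi^2\|\mathbf H\|^4\log n/T)$.
- *Slots after an inaccurate survey* contribute at most $T\big(\pi b\,\mathbb P(\text{inaccurate})\big)^2=o(\pi^2/T)$.
- *Data after an accurate survey* contributes $\mathcal O(\pi^2\tau(\log n)^{1/4}/T)=o(\pi^2\log^2n/T)$, by (21) and (22).
- *Acquisition after an accurate survey* gives the main term. The phases are independent from symbol to symbol, so its second-moment matrices are block diagonal. Put $\bar\alpha_k=\mathbb E[\alpha_k(\hat\lambda)|\mathbf H,\mathbf G]$. In stage $i$ of slot $k$, each of the $m/J$ diagonal blocks has size $N_w\times N_w$ and operator norm at most $\pi\bar\alpha_kJ\mu_i/(m\rho)$. By (21), the contribution is at most
$$\frac{N_w\pi^2}{m\rho^2}\sum_k\bar\alpha_k^2\cdot J\sum_{i<J}\mu_i^2=(1+o(1))\,\frac{N_w\pi^2c_\eta^2\Gamma^2}{m\rho^2}\sum_k\bar\alpha_k^2 .$$

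Now average over the state. We have $\mathbb E\|\mathbf H\|^4<\infty$, and continuity of $\alpha_k$ gives $\mathbb E\bar\alpha_k^2\to\mathbb E\alpha_k(\lambda)^2$. Also, $n\pi^2\log^2n/T^2=\mathcal O(\pi^2/\kappa_n^2)=\mathcal O(1)$. By the triangle inequality and Lemma 2, the total divergence is at most

$$
\frac nT\cdot\frac{N_w\pi^2c_\eta^2\Gamma^2\bar\kappa^2}{2\rho^2T}+o(1)
=2\delta^2\Big(c_\eta\,\frac{\pi\bar\kappa}{\kappa_n}\cdot\frac{2\Gamma}{\log n}\Big)^2+o(1),
$$

uniformly over messages. By (17), this is less than $2\delta^2$ for large $n$. Since $\gamma$ was arbitrary, the proof is complete. ∎

## References

[1] A. Bendary, A. Abdelaziz and C. E. Koksal, "Achieving positive covert capacity over MIMO AWGN channels," *IEEE J. Sel. Areas Inf. Theory*, 2021; arXiv:1910.13652.

[2] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

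[3] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[5] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley and D. Goeckel, "Covert communication in the presence of an uninformed jammer," arXiv:1608.00698.

[6] S.-H. Lee, L. Wang, A. Khisti and G. W. Wornell, "Covert communication with channel-state information at the transmitter," arXiv:1708.02501.

[7] A. Abdelaziz and C. E. Koksal, "Fundamental limits of covert communication over MIMO AWGN channel," arXiv:1705.02303.

[8] S.-Y. Wang and M. R. Bloch, "Covert MIMO communications under variational distance constraint," arXiv:2102.11336.

[9] C. Liu, J. Wang, Q. Zhang, J. Xu and L. Zhou, "Second-order asymptotics for covert communication over quasi-static multiple-antenna fading channels," arXiv:2603.29645.

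[10] X. Wang, Z. Fei, P. Liu, J. A. Zhang, Q. Wu and N. Wu, "Sensing aided covert communications: Turning interference into allies," arXiv:2307.11345.

[11] X. Zhao, M. Li, M.-M. Zhao, S. Yan and M.-J. Zhao, "Sensing-then-beamforming: Robust transmission design for RIS-empowered integrated sensing and covert communication," arXiv:2504.13741.

[12] J. Wu, H. Pan, G. Zhao, D. I. Kim and T.-T. Chan, "Integrating sensing into covert communications: Opportunities and challenges," arXiv:2606.23073.

[13] S.-Y. Wang, M.-C. Chang and M. R. Bloch, "Covert joint communication and sensing under variational distance constraint," *Proc. Conf. Inf. Sci. Syst.*, 2024.

[14] T. Welling, O. Günlü and A. Yener, "Secure integrated sensing and communication: Information theory offers insights," arXiv:2605.08106.

[15] Y. Noam and A. J. Goldsmith, "Blind null-space learning for MIMO underlay cognitive radio networks," arXiv:1202.0366.

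[16] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, 1979.

[17] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.

[18] T. T. Kadota, M. Zakai and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, 1971.

[19] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

[20] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.
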